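# Filling the Plateaux of Random Fibonacci Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\beta=1$, the invariant measure of the recurrence $x_{n+1}=x_n\pm\beta x_{n-1}$ has a plateau at every rational point. We ask what becomes of the plateaux when $\beta$ is slightly detuned. In the range $\beta>1/4$ they exist only at $\beta_k=1/(4\cos^2(\pi/k))$, $k\ge3$. As $\beta\to\beta_k$, a window of width $1/\ln^2|\beta-\beta_k|$ at the center of a Stern–Brocot plateau carries mass $|\beta-\beta_k|^{\alpha_k+o(1)}$, where $\alpha_k$ solves an explicit equation. The exponent is below one in exactly two cases, $\beta=1$ (where $0.911<\alpha_3<0.914$) and $\beta=1/2$. In these two cases we find the exact leading correction to the invariant measure. We also prove that the Lyapunov exponent has a strict local minimum there, with $\lambda(\beta)-\lambda(\beta_k)\sim A_k|\beta-\beta_k|^{\alpha_k}$ from both sides. At every other $\beta_k$ it is differentiable.

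PACS numbers: 02.50.-r, 05.45.Df, 72.15.Rn

## I. Introduction

Solutions of the random Fibonacci recurrence
$$x_{n+1}=x_n\pm\beta x_{n-1},\tag{1}$$
with independent fair signs, have an almost sure exponential rate $\lambda(\beta)$. It is governed by the Riccati variable $r_n=|x_{n+1}/x_n\sqrt\beta|$, which obeys
$$r_n=|1/r_{n-1}\pm\delta|,\qquad \delta=\beta^{-1/2}.\tag{2}$$
We extend the invariant measure of (2) evenly to negative $r$. Putting $r=\tan x$, we regard it as a probability measure $\nu_\beta$ on the circle $\mathbb T=\mathbb R/\pi\mathbb Z$.

Viswanath [1] found $\nu_1$. Sire and Krapivsky [2] showed that it has a plateau, or pseudo-gap, at every rational $r$: a neighborhood of radius $t$ has mass exponentially small in $1/t$. In particular its tail is exponential. They noted that this is hard to reconcile with their large $\beta$ expansion, which is smooth and has a power-law tail. We examine the transition at its source: *how much mass leaks into a plateau when $\beta$ moves away from 1?*

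The same question arises at each of the values
$$\beta_k=\frac1{4\cos^2(\pi/k)},\qquad k\ge3\qquad(\beta_3=1,\ \beta_4=1/2),\tag{3}$$
where Janvresse, Rittaud and de la Rue [3] generalized Viswanath's construction. Let $\tau>0$ solve $\tau+\dots+\tau^{k-1}=1$, and put
$$\rho=\tau^k=2\tau-1,\qquad M_j=\begin{pmatrix}[j+1]&[j]\\ [j]&[j-1]\end{pmatrix},\qquad [j]=\frac{\sin(j\pi/k)}{\sin(\pi/k)}.\tag{4}$$
For a word $w=w_1\dots w_n$ in the letters $1,\dots,k-1$, write $M_w=M_{w_1}\cdots M_{w_n}$. We call the images of $r=0,\infty$ under the Möbius maps $M_w$, and their negatives, *Stern–Brocot points*. For $k=3$ they are the rationals and $\infty$. Define $\alpha=\alpha_k$ by
$$\rho\,\Lambda(\alpha)=1,\qquad \Lambda(s)=\lim_{n\to\infty}\Big(\sum_{|w|=n}\|M_w\|^{2s}\Big)^{1/n}.\tag{5}$$
We shall see that $0.911<\alpha_3<0.914$, that $0.98<\alpha_4<1$, and that $\alpha_k>1$ for $k\ge5$.

Let $B(y,t)$ be the arc of radius $t$ around $y$. We say that there is a *plateau* at $y$ if the mass of $B(y,t)$ vanishes faster than every power of $t$. We prove four statements.

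**(A)** *For $\beta>1/4$, the measure $\nu_\beta$ has a plateau if and only if $\beta=\beta_k$ for some $k\ge 3$. It then has one at every Stern–Brocot point.*

**(B)** *Fix $k\ge3$ and a Stern–Brocot point $y$. Let $\Delta=|\beta-\beta_k|\to0$, and let $t=t(\beta)>0$ satisfy $t\ln\Delta\to0$ and $\ln t/\ln\Delta\to0$. Then*
$$\nu_\beta(B(y,t))=\Delta^{\alpha_k+o(1)}.\tag{6}$$

**(C)** *For $k=3,4$ there is a linear functional $\eta$ such that, for every Lipschitz function $f$ on $\mathbb T$,*
$$\nu_\beta(f)=\nu_{\beta_k}(f)+\Delta^{\alpha_k}\,\eta(f)+o(\Delta^{\alpha_k}).\tag{7}$$
*At every Stern–Brocot point $y$ it has a density $\eta_y$ with $0<\eta_y<\infty$, in the following sense. If $\phi$ is Lipschitz and supported in $[-1,1]$, and $f_t(x)=\phi((x-y)/t)$, then*
$$\lim_{t\to0}\eta(f_t)/t=\eta_y\textstyle\int\phi .\tag{8}$$

**(D)** *For $k=3,4$ there is $A_k>0$ such that, as $\beta\to\beta_k$ from either side,*
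$$\lambda(\beta)=\lambda(\beta_k)+(A_k+o(1))\,|\beta-\beta_k|^{\alpha_k}.\tag{9}$$
*For $k\ge5$, the function $\lambda$ is differentiable at $\beta_k$.*

In particular, Viswanath's constant $e^{\lambda(1)}=1.13198\ldots$ is a strict local minimum of the growth rate. At $r=\infty$, Eq. (8) says that the leading correction to the invariant distribution has an $r^{-2}$ tail. This is the tail found in [2] for large $\beta$.

The mechanism is as follows. At $\beta_k$ the random matrix product can grow large and then cancel exactly. After detuning, an excursion to norm $\Delta^{-1/2}$ no longer cancels, and it leaves behind a shear of order one. Such excursions have probability about $\Delta^{\alpha}$.

Embree and Trefethen [4] observed numerically that $\lambda(\beta)$ looks fractal. For general irreducible products, Le Page [5] proved Hölder continuity. Upper bounds on the Hölder exponent come from Halperin's argument [6] and its extension by Bezerra and Duarte [7]. These results do not give the shape of a singularity. An exact power law was predicted by Derrida and Hilhorst [8] and proved by Genovese, Giacomin and Greenblatt [9], for smooth disorder and at a point where the matrices become diagonal. Differentiability of stationary measures has recently been studied for affine maps that contract on average [10]. We know of no earlier asymptotic formula like (7) or (9) at a point where the product is strongly irreducible.

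In Sec. II we prove (A) and study the exponent. In Sec. III we prove (B) and the differentiability for $k\ge5$. Section IV treats $\beta=1$ and $\beta=1/2$. Open questions are collected in Sec. V.

## II. The Hecke Values

### A. Generalities

Identify $x\in\mathbb T$ with the unit vector $\pm(\sin x,\cos x)$. For a matrix $g$ of determinant $\pm1$, let $gx$ denote the image point and $\|gx\|$ the length of the image vector. With $d(x,y)=|\sin(x-y)|$,
$$d(gx,gy)=\frac{d(x,y)}{\|gx\|\,\|gy\|},\qquad |g'(x)|=\|gx\|^{-2}\le\|g\|^2 .\tag{10}$$
Put
$$L=\begin{pmatrix}\delta&-1\\1&0\end{pmatrix},\qquad a=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad b=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Projectively, $bab=a$ and $bLb=L^{-1}$. The measure $\nu_\beta$ is stationary for a fair choice between $L$ and $aL$. The letters $c,C$ denote positive constants, which may depend on fixed data such as $k$ or a test function.

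We use the following theorem of Furstenberg and Le Page [11]. Let $G_n$ be a product of $n$ independent, identically distributed matrices with finitely many values, all of determinant $\pm1$. Suppose they generate an unbounded semigroup that preserves no finite subset of $\mathbb T$. Then the stationary measure is unique, and for all small $\kappa>0$,
$$\mathbb E\,d(G_nx,G_ny)^\kappa\le Ce^{-cn}d(x,y)^\kappa.\tag{11}$$
By (10), the best constant at time $n$ is submultiplicative in $n$ and continuous in the matrices. Hence (11) is uniform under small perturbations.

The theorem applies to $\{L,aL\}$ for every $\delta>0$, since $aL$ is hyperbolic and $L$ sends neither of its fixed points to a fixed point. Furstenberg's formula [11] reads
$$\lambda(\beta)=\tfrac12\ln\beta+\int\ln\|Lx\|\,\nu_\beta(dx).\tag{12}$$

### B. Existence of plateaux

Suppose first that $\beta>1/4$ is not of the form (3). Hecke [12] proved that for $0<\delta<2$ the maps $r\to-1/r$ and $r\to r+\delta$ generate a discrete group only if $\delta=2\cos(\pi/k)$. These maps lie in $\langle a,b,L\rangle$, which contains $\langle a,L\rangle$ with index at most two. So $\langle a,L\rangle$ is non-discrete. It is also non-elementary, so its closure contains $PSL_2(\mathbb R)$. Since $L$ is elliptic, the words in $a$ and $L$ without inverses have the same closure.

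Thus $\nu_\beta$ has full support, and near each point some word $g$ satisfies $|(g^{-1})'|>2$. By compactness, finitely many words suffice. Stationarity gives $\nu_\beta\ge c\,g\nu_\beta$ for each of them. For small $t$ it follows that
$$\inf_x\nu_\beta(B(x,t))\ge c\inf_x\nu_\beta(B(x,2t)).$$
Iteration gives $\nu_\beta(B(x,t))\ge ct^C$, so there is no plateau.

**From now on $\delta=2\cos(\pi/k)$.** Then $L^k=-1$ and $M_j=L^ja$. Let $I=[0,\pi/2]$, which is the half-line $r\ge0$. The intervals $I_w=M_wI$ with $|w|=n$ tile $I$. Each point of $I$ other than a Stern–Brocot point therefore has a unique infinite address. Put
$$p_j=\tau^j,\qquad q_j=\tau^{k-j},$$
and extend these weights multiplicatively, so that $p_wq_w=\rho^{|w|}$.

Let $\mu=\sum_jp_jM_j\mu$ be the measure of [1,3] on $I$, for which $\mu(I_w)=p_w$. Put $\nu=(\mu+a\mu)/2$. From $LM_j=M_{j+1}$ and $M_k=-a$ we obtain
$$L\nu=\frac{\mu+\rho\,a\mu}{2\tau}.\tag{13}$$
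Since $1+\rho=2\tau$, this verifies that $\nu=\nu_{\beta_k}$.

Each $M_j$ is nonnegative. Its off-diagonal entries and at least one diagonal entry are $\ge1$. Hence the entries of $M_w$ sum to more than $|w|$, which gives $|I_w|\le C/|w|$. Also
$$\|M_jx\|\ge1,\qquad \max_j\|M_jx\|\ge1+c\qquad(x\in I).\tag{14}$$
Let $T=M_j^{-1}$ on $I_j$, and let $\ell_n=|(T^n)'|$. By (14), $\ell_n$ is nondecreasing in $n$, and
$$\int\ell_n^{-1}\,d\mu\le e^{-cn}.\tag{15}$$

The matrices $M_1M_{k-1}$ and $M_{k-1}M_1$ translate $r$ and $1/r$, respectively, by $2\delta$. In particular, (11) also applies to the $M_j$ with probabilities $p_j$.

Now let $y$ be a Stern–Brocot point and $x\in B(y,t)$, with $t$ small. After a bounded number of letters, the address of $|x|$ must alternate between $1$ and $k-1$ for $c/t$ letters. Therefore
$$\nu(B(y,t))\le Ce^{-c/t},\tag{16}$$
which completes the proof of (A). It also shows that $D(x)=1+1/\mathrm{dist}(x,\partial I)$ has finite moments of every order under $\mu$.

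### C. The exponent

Consider the transfer operator on functions on $I$,
$$\mathcal L_s\varphi(x)=\rho\sum_j\|M_jx\|^{2s}\varphi(M_jx).$$
For $s\ge0$, the Schauder theorem gives an eigenprobability $m_s$ of its adjoint. This measure charges every $I_w$. Since the $M_j$ are symmetric, $e_s(x)=\int\langle x,v\rangle^{2s}m_s(dv)$ is a strictly positive continuous eigenfunction; this formula is taken from [13]. Evaluating $\mathcal L_s^n1$ at $x=\pi/4$ identifies the eigenvalue:
$$\mathcal L_s^n1\asymp(\rho\Lambda(s))^n .\tag{17}$$

The function $\ln\Lambda$ is convex. It is strictly increasing, because (14) gives $\mathcal L_{s'}e_s\le(1-c)\mathcal L_se_s$ for $s'<s$. Moreover $\rho\Lambda(0)=(k-1)\tau^k<1$. So (5) has a unique positive root.

When $2s$ is an integer, $\Lambda(s)$ is found by letting the $M_j$ act on symmetric homogeneous polynomials of degree $2s$. In degree two this shows that $\Lambda(1)$ is the top eigenvalue of
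$$\begin{pmatrix}2\Sigma-1&\delta\Sigma\\ \delta\Sigma&2\Sigma-k+1\end{pmatrix},\qquad \Sigma=\sum_j[j]^2=\frac{k}{2\sin^2(\pi/k)} .$$
We obtain the following values.

| $k$ | $1/\rho$ | $\Lambda(1/2)$ | $\Lambda(1)$ |
|---|---|---|---|
| 3 | $4.2360\ldots$ | $3$ | $(5+\sqrt{17})/2=4.5615\ldots$ |
| 4 | $11.444\ldots$ | $3+2\sqrt2$ | $6+\sqrt{33}=11.744\ldots$ |

For $k=3$ one also finds $\Lambda(3/2)=7$. Convexity of $\ln\Lambda$ now gives the stated bounds on $\alpha_3$ and $\alpha_4$.

For $k\ge5$ we have $\tau<0.519$, and so
$$\rho\Lambda(1)<\rho(2+\delta)\Sigma<\frac{0.519^k\,k}{1-\cos(\pi/k)}.$$
The right side is below $0.99$ at $k=5$. Each increase of $k$ multiplies it by at most $0.519\,(6/5)^3<1$. Thus $\alpha_k>1$.

Write $m=m_\alpha$. Since $\alpha>1/2$, the function $e_\alpha$ is Lipschitz. The numbers
$$\pi_j(x)=\rho\|M_jx\|^{2\alpha}e_\alpha(M_jx)/e_\alpha(x)$$
are Lipschitz transition probabilities, bounded away from 0 and 1. Iterating $m=\mathcal L_\alpha^*m$ therefore shows that $m$ has no atoms and that
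$$m(T^{-i}I_w)\le Cm(I_w)\le Ce^{-c|w|}\qquad(i\ge0).\tag{18}$$

### D. Counting words

Let $u_w,v_w\in I$ be the top left and right singular vectors of $M_w$. For real $\epsilon\neq0$ put $h_w=(-1)^{|w|}\epsilon\|M_w\|^2$. We claim that there is $c_0>0$ such that, as $\epsilon\to0$,
$$|\epsilon|^{-\alpha}\sum_w\rho^{|w|}\varphi(u_w,v_w,h_w)\to c_0\iiint\varphi(u,v,h)\,m(du)\,m(dv)\,\frac{dh}{|h|^{1+\alpha}}\tag{19}$$
for every continuous $\varphi$ with compact support in $h\ne0$. Summing over dyadic ranges then gives
$$\sum_{\|M_w\|^2\ge R}\rho^{|w|}\asymp R^{-\alpha}\qquad(R\ge1).\tag{20}$$
Equation (19) is a renewal theorem of Kesten's type [14]. We prove it by the transfer operator method [15].

Conjugation by $e_\alpha$ turns $\mathcal L_{\alpha+it}$ into
$$\mathcal Q_t\varphi(x)=\sum_j\pi_j(x)\|M_jx\|^{2it}\varphi(M_jx).$$
This operator does not increase the sup norm, and (14) gives $\mathrm{Lip}(\mathcal Q_t\varphi)\le(1-c)\mathrm{Lip}(\varphi)+C_t\|\varphi\|_\infty$. By the Ionescu Tulcea–Marinescu theorem [16], its spectrum on the unit circle, in the space of Lipschitz functions, consists of isolated semisimple eigenvalues.

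Suppose $\mathcal Q_t\varphi=\pm\varphi$ with $\varphi\neq0$. The set where $|\varphi|$ is maximal is invariant under all the $M_j$, so it is the whole of $I$. Hence $\|M_jx\|^{2it}\varphi(M_jx)=\pm\varphi(x)$ for all $j$ and $x$.

For $t=0$ this forces $\varphi$ to be constant and the sign to be $+$. For $t\ne0$ it puts the logarithms of the Perron roots of all even words in a lattice. That is impossible, because the traces of $(M_1M_{k-1})^nM_1^2$ grow linearly in $n$.

Consequently $(1\pm\mathcal L_s)^{-1}$ are analytic on the line $\operatorname{Re}s=\alpha$, except for a pole of $(1-\mathcal L_s)^{-1}$ at $s=\alpha$. The pole is simple because $\Lambda'(\alpha)>0$. For Lipschitz $\varphi\ge0$, consider the series
$$\sum\rho^{|w|}\|M_wx\|^{2s}\varphi(M_wx)$$
over words of either parity. It converges for $\operatorname{Re}s<\alpha$. After subtracting $c_0e_\alpha(x)m(\varphi)/(\alpha-s)$, with the same $c_0>0$ for both parities, it extends continuously to $\operatorname{Re}s=\alpha$. The Wiener–Ikehara theorem [17] then gives, for each parity,
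$$\sum_{\|M_wx\|^2\le R}\rho^{|w|}\|M_wx\|^{2+2\alpha}\varphi(M_wx)=c_0e_\alpha(x)m(\varphi)R+o(R).\tag{21}$$

It remains to locate $v_w$. Restrict to words ending in a fixed word $w''$ of length $n$, and let $\bar w$ be the reversal of $w''$. Then $v_w\in I_{\bar w}$. Fix $x_0\in I_{\bar w}$. We have $\|M_wx_0\|=(1+O(1/n))\|M_w\|$, and both $M_wx_0$ and $u_w$ lie in $I_w$. Apply (21) at $x=M_{w''}x_0$. The words under consideration enter the limit with the factor
$$\rho^n\|M_{w''}x_0\|^{2\alpha}e_\alpha(M_{w''}x_0)=\int_{I_{\bar w}}\langle x_0,v\rangle^{2\alpha}m(dv)=(1+O(1/n))\,m(I_{\bar w}).$$
Summing over $w''$ and letting $n\to\infty$ proves (19).

## III. Filling the Plateaux

Write $\beta^{-1/2}=\delta+\epsilon$, so that $|\epsilon|\sim\Delta/(2\beta_k^{3/2})$. A superscript $\epsilon$ on a word in $a$ and $L$ means that $\delta$ is replaced by $\delta+\epsilon$ in each letter $L$. Put $N=\lceil\ln^2|\epsilon|\rceil$.

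### A. Time reversal

Let $g_0,g_1,\dots$ be independent and uniform on $\{L,aL\}$. Let $Z_n=g_nZ_{n+1}$ be the stationary chain, so that $Z_{n+1}$ has law $\nu$ and is independent of $g_0,\dots,g_n$. Put $Y_n=|Z_n|\in I$, and let $\sigma_n$ be the sign of $LZ_{n+1}$.

By (13), $\sigma_n$ is independent of $Y_n$. The sign of $Z_n$ is randomized by $g_n$. So $\sigma_n$ is independent of $(Z_n,g_0,\dots,g_{n-1})$, and these variables determine $Y_0,\sigma_0,\dots,\sigma_{n-1}$. Hence the $\sigma_n$ are independent of one another and of $Y_0$, with
$$\mathbb P(\sigma_n=+)=\frac1{2\tau},\qquad \mathbb P(\sigma_n=-)=\frac\rho{2\tau}.$$
We have $Y_{n+1}=F_{\sigma_n}Y_n$, where $F_\pm(r)=1/|\delta\mp r|$. On $I$,
$$F_-=M_{k-1},\qquad F_+M_j=M_{j-1}\quad(j\ge2),\qquad F_+M_1=\mathrm{id}.\tag{22}$$

We record these cancellations in a *stack* $w(n)$, a word which is initially empty. This is a time-reversed relative of the word reduction in [3].

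- A minus sign prepends the letter $k-1$.
- A plus sign lowers the first letter by one, and deletes it if it reaches zero. It leaves an empty stack unchanged.

Let $j_n$ count the plus signs before time $n$ that found the stack empty. Then $Y_n=M_{w(n)}F_+^{\,j_n}Y_0$.

The weights $\rho^{|w|}$ are invariant for the stack. Indeed, each word $w$ has two predecessors. One is $1w$, which contributes $\rho^{|w|+1}/2\tau$. The other contributes $\rho^{|w|}/2\tau$, whether $w$ is empty, begins with $k-1$, or begins with a smaller letter. These weights dominate the initial law, so $\mathbb P(w(n)=w)\le\rho^{|w|}$. By (20), $\mathbb E\|M_{w(n)}\|^{2s}$ is bounded in $n$ for each $s<\alpha$.

Next, $j_n$ is at least the number of plus signs minus $k-1$ times the number of minus signs. This random walk has positive drift, because $(k-1)\rho<1$. So $\mathbb P(j_n<cn)\le Ce^{-cn}$, and return times to the empty stack have exponential tails.

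Put $\Pi_n=(dY_n/dY_0)^{-1}$. Since $T=F_+^j$ on $I_j$,
$$|\Pi_n|\le C\|M_{w(n)}\|^2\big/\ell_{\lfloor j_n/k\rfloor}(Y_0).$$
Let $\mathbb E_y$ refer to the chain started at $Y_0=y$. Using Hölder's inequality on the event $j_n<cn$, we get
$$\mathbb E_y|\Pi_n|^s\le C\big(e^{-cn}+\ell_{\lfloor cn\rfloor}(y)^{-s}\big)\qquad(0<s<\alpha).\tag{23}$$

### B. Linearization

Define
$$X_n=\sum_{i<n}\sigma_i\Pi_i\cos^2Y_i,\qquad X=\lim_{n\to\infty} X_n,\qquad R_n=\sum_{i\ge n}|\Pi_i| .$$
By (15) and (23), $\mathbb ER_0^s<\infty$ for all $s<\alpha$. Fix a small $\gamma>0$. Let $\mathcal G$ be the event that $R_n/|\Pi_n|\le|\epsilon|^{\gamma-1}$ for all $n\le N$. By stationarity,
$$\mathbb P(\mathcal G^c)\le CN|\epsilon|^{(1-\gamma)s}.\tag{24}$$

Run the detuned chain $Z_n^\epsilon=g_n^\epsilon Z_{n+1}^\epsilon$ from $Z_N^\epsilon=Z_N$. By (11), the laws of $Z_0^\epsilon$ and $Z_1^\epsilon$ differ from $\nu_\beta$ by $O(e^{-cN})$ on functions of unit $\kappa$-Hölder norm. This is smaller than every power of $|\epsilon|$.

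The displacement $\zeta_n=Z_n^\epsilon-Z_n$ obeys
$$\zeta_n=g_n'(Z_{n+1})\zeta_{n+1}+\epsilon\sigma_n\operatorname{sgn}(Z_n)\cos^2Y_n+O(\zeta_{n+1}^2+\epsilon^2).$$
The solution of the linear part is bounded by $|\epsilon|R_n/|\Pi_n|$. On $\mathcal G$, backward induction shows that $\zeta_n$ differs from it by at most $C(N-n)|\epsilon|^{\gamma}$ times this bound. Therefore
$$\operatorname{sgn}(Z_0)\,\zeta_0=\epsilon X_N+O(N|\epsilon|^{1+\gamma}R_0)\qquad\text{on }\mathcal G.\tag{25}$$
The same formula holds for the point $g_0Z_1^\epsilon$, with $X_N-X_1$ in place of $X_N$.

Two of our claims follow. First, let $t$ be as in (B). On $\mathcal G$ we have $|\zeta_0|\le2|\epsilon|^\gamma<t$, and so
$$\nu_\beta(B(y,t))\le\nu(B(y,3t))+\mathbb P(\mathcal G^c)+Ce^{-cN}/t .$$
Use (16) and (24), then let $\gamma\to0$ and $s\to\alpha$. This is the upper bound in (6).

Second, for $k\ge5$ we can choose $s<\alpha$ and $\gamma$ with $(1-\gamma)s>1$. Then $R_0$ is integrable and $\mathbb P(\mathcal G^c)=o(\epsilon)$. For even $f\in C^1$, dominated convergence gives
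$$\nu_\beta(f)=\nu(f)+\epsilon\,\mathbb E[f'(Y_0)X]+o(\epsilon).$$
The integrand in (12) is smooth in $(x,\delta)$ and may be replaced by its even part. Hence $\lambda$ is differentiable at $\beta_k$.

### C. The lower bound

We collect many words which cancel at $\epsilon=0$, and then modify each one so that its detuned version sends mass into $B(y,t)$. The constants in this subsection do not depend on $\gamma$.

*Cancelling words.* Consider an excursion of the stack, which starts with a minus sign and first returns to the empty word at time $n$. It contains $n/k$ minus signs, so its probability is $\rho^{n/k}(2\tau)^{-n}=2^{-n}$.

Take $Z_0>0$. During the excursion, $Z_{i+1}$ is negative exactly when a letter is deleted. So the excursion determines a word $g_0\cdots g_{n-1}$ independently of $Z_0$, and distinct excursions give distinct words. Projectively, the inverse of its prefix of length $i$ is $M_{w(i)}$ or $aM_{w(i)}$, and the whole word is $a$.

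The expected number of visits to $w$ between visits to the empty stack is $\rho^{|w|}$. By (20), the excursions of length at most $N$ that reach $\|M_w\|^2\ge|\epsilon|^{3\gamma-1}$ have total probability at least $c|\epsilon|^{(1-3\gamma)\alpha}/N$. Those that reach $|\epsilon|^{2\gamma-1}$ have probability at most $C|\epsilon|^{(1-2\gamma)\alpha}$, and we discard them. For small $\epsilon$, the remaining words satisfy $\sum2^{-n}\ge|\epsilon|^\alpha$.

Cut such a word as $GG'$, where $G$ is a prefix of largest norm. Since $g_i^\epsilon=(1+O(\epsilon))g_i$, detuning multiplies each prefix on the left by $1+O(N|\epsilon|\,\|G\|^2)=1+O(|\epsilon|^\gamma)$. Inserting any word $H$ at the cut therefore gives
$$(GHG')^\epsilon=\pm\big(1+O(|\epsilon|^\gamma)\big)\,GH^\epsilon G^{-1}\,\big(1+O(|\epsilon|^\gamma)\big)\,a .\tag{26}$$

*The inserted word.* Let $H$ be a word in $a$ and $L$ that equals $\pm1$ at $\epsilon=0$. Then
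$$H^\epsilon=\pm\big(1+\epsilon JQ_H+O(\epsilon^2C^{|H|})\big)$$
for a symmetric matrix $Q_H$, which we regard as a quadratic form. Note that $L^\epsilon=(1+\epsilon J\operatorname{diag}(0,1))L$ and $gJQg^{-1}=\det(g)\,Jg^{-T}Qg^{-1}$. So the form is positive definite for $H=L^k$ and negative definite for $H=aL^ka$.

Write $G^{-1}=\|G\|vu^T+O(\|G\|^{-1})$ with unit vectors $u,v$. Let $V$ be $M_1^2$ or its inverse. Both can be written as words, because $L^{-1}=-L^{k-1}$. The matrix $V$ is symmetric, with eigenvalues $\vartheta^{\pm1}$, $\vartheta>1$. For one of the two choices, $\|V^{-i}v\|\asymp\vartheta^i$ for all $i\ge0$. Make that choice and take
$$H=H_0VH_1V\cdots VH_l\,(V^{-1})^l,$$
where each $H_i$ is a nonnegative power of $L^k$ or of $aL^ka$.

If all the $H_i$ are empty, then $|Q_H(v)|\le C\vartheta^{2l}$. Each factor in $H_i$ changes $Q_H(v)$ by an amount $\asymp\vartheta^{2i}$, with a sign of our choice. Choose $H_l,\dots,H_0$ greedily. With bounded powers, $Q_H(v)$ can be brought within $O(1)$ of any target of size at most $\vartheta^{2l}$.

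Take the least $l$ with $\vartheta^{2l}\ge|\epsilon|^{-4\gamma}$. Then $|H|\le C\gamma\ln(1/|\epsilon|)$, and
$$GH^\epsilon G^{-1}=\pm\big(S_\xi^h+O(|\epsilon|^{1-C\gamma})\big),\qquad S_\xi^h=1+hJuu^T,\qquad \xi=Ju,$$
where $h=\pm\epsilon\|G\|^2Q_H(v)$. We can thus prescribe any $h$ with $|h|\le|\epsilon|^{-\gamma}$, up to an error $O(|\epsilon|^{2\gamma})$.

*Hitting the plateau.* The shear $S_\xi^h$ fixes $\xi$ and translates $\cot(x-\xi)$. For $x\ne\xi$, the map $h\mapsto z=S_\xi^hx$ is a bijection from $\mathbb R$ onto $\mathbb T\setminus\{\xi\}$, with
$$|h|=\frac{d(x,z)}{d(\xi,x)\,d(\xi,z)},\qquad |dh|=\frac{dz}{d(\xi,z)^2}.\tag{27}$$

By uniqueness, $\nu_\beta$ converges weakly to $\nu$, which has no atoms. The pigeonhole principle gives $x_0$ with $d(x_0,\xi)\ge c$ and $\nu_\beta(B(x_0,t^4))\ge ct^4$. Choose $z\in B(y,t/2)$ with $d(z,\xi)\ge t/4$. By (27), $S_\xi^hx_0=z$ for some $|h|\le C/t$.

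This shear has Lipschitz constant $O(t^{-2})$. The errors above are smaller than every power of $t$. So, for this choice of $h$, the map (26) sends $aB(x_0,t^4)$ into $B(y,t)$.

Each new word is a word in $\{L,aL\}$ of length at most $2N$, and it arises from at most $CN^2$ old words. For every $n$, the measure $\nu_\beta$ is the average of its images under the $2^n$ detuned words of length $n$. Summing over $n\le2N$ gives
$$\nu_\beta(B(y,t))\ge cN^{-3}\,t^4\,|\epsilon|^{\alpha+C\gamma}.$$
Since $\gamma$ is arbitrarily small, (B) is proved.

## IV. The Cases $\beta=1$ and $\beta=1/2$

In this section $1/2<\alpha<1$. Fix $\kappa<1/2$ such that (11) holds for both of our random products. Then fix $s\in(1/2,\alpha)$ and $\gamma>0$ with $(1-\gamma)s+\kappa>\alpha$. All the invariant measures are even, so we may assume that $f$ is even and $\nu(f)=0$.

### A. The Poisson equation

Let $P\varphi=\frac12(\varphi\circ L+\varphi\circ La)$. By (11), $\Theta=\sum_{n\ge0}P^nf$ is an even $\kappa$-Hölder solution of $\Theta-P\Theta=f$. Stationarity of $\nu_\beta$ gives
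$$\nu_\beta(f)=\int[\Theta(L^\epsilon x)-\Theta(Lx)]\,\nu_\beta(dx).\tag{28}$$

The function $\Theta$ is self-similar. Put $\psi=\tau^{-1}\Theta-\Theta\circ L$. A telescoping sum shows that, on the whole circle,
$$\Phi_j:=q_j^{-1}\,\Theta\circ M_j-\Theta=\tau^{1-k}\sum_{i=j}^{k-1}p_i\,\psi\circ M_i .\tag{29}$$
For $j=1$, together with $\tau^{-1}+\tau^{k-1}=2$, this gives $\psi-\sum_ip_i\,\psi\circ M_i=2f$. Iterating and using (11), we obtain
$$\psi(z)-\psi(x)=2\sum_wp_w[f(M_wz)-f(M_wx)].\tag{30}$$
By (14), $\psi$ is Lipschitz on $I$. So the $\Phi_j$ are Lipschitz on $I$ and $\kappa$-Hölder on $\mathbb T$.

Write $w\prec z$ if $w$ is a nonempty prefix of the address of $z\in I$. Let $\Phi_w=\Phi_j$, where $j$ is the last letter of $w$. Iterating the definition of $\Phi_j$ gives the uniformly convergent expansion on $\mathbb T$
$$\Theta=\sum_{w\prec z}q_w\,\Phi_w\circ M_w^{-1}.\tag{31}$$

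Let $\Omega(z,t)$ be $t^\kappa$ times the $\kappa$-Hölder seminorm of $\Theta$ on $B(z,t)$. We claim that
$$\mathbb E\big[R_n^s\,\Omega(Y_0,t)\big]\le Ce^{-cn}t^\alpha\qquad(n\ge0,\ t>0).\tag{32}$$

Put $\omega(\theta)=\min(\theta,\theta^\kappa)$. Consider one term of (31), with $x=M_w^{-1}z$ and $\theta=t\|M_w\|^2$. Its contribution to $\Omega$ is always at most $Cq_w\theta^\kappa$. If $\theta<1/D(x)$, then $M_w^{-1}B(z,t)\subset I$ and the contribution is at most $Cq_w\theta$. In all cases it is at most $Cq_wD(x)\omega(\theta)$. Since $\|M_w\|\le CD(x)\|M_wx\|$,
$$\int\ell_n^{-s}\,\Omega(\cdot,t)\,d\mu\le C\sum_w\rho^{|w|}\int D(x)^3\,\omega(t\|M_wx\|^2)\,\ell_n(M_wx)^{-s}\,\mu(dx).$$

For $|w|\ge n$, write $w=w'w''$ with $|w'|=n$, and use $\omega(\ell\theta)\le\ell\,\omega(\theta)$ for $\ell\ge1$. These words contribute at most
$$C\,\|\mathcal L_{1-s}^n1\|_\infty\sum_{w''}\rho^{|w''|}\omega(t\|M_{w''}\|^2)\le Ce^{-cn}t^\alpha .$$
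Here we used (17) with $1-s<\alpha$, and (20) with $\kappa<\alpha<1$.

For $|w|=l<n$, use $\omega(\theta)\le\theta^\alpha$. By (15), (17) and the Cauchy–Schwarz inequality, these words contribute at most
$$Ct^\alpha\,\|\mathcal L_{\alpha-s}^l1\|_\infty\int D^3\ell_{n-l}^{-s}\,d\mu\le Ce^{-cn}t^\alpha .$$
Summing over $l$ only changes $c$ and $C$. Combining these bounds with (23) and $R_n^s\le\sum_{i\ge n}|\Pi_i|^s$ proves (32).

### B. The leading correction

Let $\chi$ be a bounded function on $I$ with finitely many discontinuities. We first show that
$$|\epsilon|^{-\alpha}\int[\Theta(z+\epsilon\chi(z))-\Theta(z)]\,\mu(dz)\to\Gamma(f)\int|\chi|^\alpha dm,\tag{33}$$
where
$$\Gamma(f)=c_0\sum_j\int_{I_j}m(dv)\int\mu(dx)\int_{\mathbb R}[\Phi_j(S_{Jv}^hx)-\Phi_j(x)]\,\frac{dh}{|h|^{1+\alpha}}.\tag{34}$$

By (31), the integral on the left of (33) equals
$$\sum_{w\neq\emptyset}\rho^{|w|}\int\big[\Phi_w\big(M_w^{-1}e^{\epsilon\chi(M_wx)J}M_wx\big)-\Phi_w(x)\big]\,\mu(dx).$$
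As above, each integral here is $O(\omega(|h_w|))$. By (20), the words with $|h_w|\notin[1/R,R]$ contribute $O(|\epsilon|^\alpha(R^{\alpha-1}+R^{\kappa-\alpha}))$.

For the other words we use
$$M_w^{-1}e^{tJ}M_w=\cos t+(-1)^{|w|}\sin t\;JM_w^TM_w .$$
Suppose that $\epsilon\to0$ and $(u_w,v_w,h_w)\to(u,v,h)$, where $\chi$ is continuous at $u$ and $v$ is interior to $I_j$. Then $w$ eventually ends in $j$, and the matrix in the integral tends to $S_{Jv}^{h\chi(u)}$. Since $m$ has no atoms, this covers almost every limit point, and (19) applies by the extended continuous mapping theorem. Letting $R\to\infty$ and rescaling $h$ by $\chi(u)$ proves (33).

We now return to (28). Up to $O(e^{-cN})$, its right side is $\mathbb EW$. We compare $W$ with $W_n$, where
$$W=\Theta(Z_0^\epsilon)-\Theta(g_0Z_1^\epsilon),\qquad W_n=\Theta(Y_0+\epsilon X_n)-\Theta(Y_0+\epsilon(X_n-X_1)).$$
In each difference the two arguments are within $|\epsilon|$ of each other. Fix an integer $i_0$ and split the probability space into three parts.

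1. On $\mathcal G^c$, both differences are $O(|\epsilon|^\kappa)$. By (24) they contribute $o(|\epsilon|^\alpha)$.
2. On $\mathcal G\cap\{2^i\le R_0<2^{i+1}\}$, both are at most $2^{-i\kappa}\Omega(Y_0,2^{i+2}|\epsilon|)$ in absolute value. By (32), all $i\ge i_0$ together contribute at most $C|\epsilon|^\alpha2^{-i_0(s+\kappa-\alpha)}$.
3. On $\mathcal G\cap\{R_0<2^{i_0}\}$, Eq. (25) gives $|W-W_n|\le2(R_n+o(1))^\kappa\,\Omega(Y_0,2^{i_0+2}|\epsilon|)$. By (32) and Hölder's inequality, this contributes at most $C_{i_0}|\epsilon|^\alpha(e^{-cn}+o(1))$.

Letting $\epsilon\to0$, then $n\to\infty$, then $i_0\to\infty$, we find
$$\lim_{n\to\infty}\limsup_{\epsilon\to0}|\epsilon|^{-\alpha}\,|\nu_\beta(f)-\mathbb EW_n|=0.$$

Given $\sigma_0,\dots,\sigma_{n-1}$, the variable $X_n$ is a bounded piecewise continuous function of $Y_0$. So (33) gives $|\epsilon|^{-\alpha}\mathbb EW_n\to K_n\Gamma(f)$, where
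$$K_n=\mathbb E_m\big[|X_n|^\alpha-|X_n-X_1|^\alpha\big]$$
and $\mathbb E_m$ refers to the reversed chain with $Y_0$ distributed as $m$.

We have $\int\ell_n^{-s}dm=\int\mathcal L_{\alpha-s}^n1\,dm\le Ce^{-cn}$. Hence (23) gives $\mathbb E_mR_n^s\le Ce^{-cn}$. Since $|X_1|\le1$, the function $x\mapsto|x|^\alpha-|x-X_1|^\alpha$ is uniformly bounded and $s$-Hölder. Thus $K_n$ converges exponentially fast to a limit $K$, and
$$\nu_\beta(f)=K\,\Gamma(f)\,|\epsilon|^\alpha+o(|\epsilon|^\alpha).\tag{35}$$
This proves (7), with $\eta=(2\beta_k^{3/2})^{-\alpha}K\Gamma$.

### C. Positivity of the amplitude

The constant $K$ has the form of Goldie's constant in the tail of a perpetuity [18]. To prove $K>0$, we first show that
$$\mathbb E_m[|\Pi_1|^\alpha\varphi(Y_1)]=m(\varphi).\tag{36}$$
Put $\varphi_j=\int\|M_jx\|^{2\alpha}\varphi(M_jx)\,m(dx)$ and $\varphi_0=m(\varphi)=\rho(\varphi_1+\dots+\varphi_{k-1})$. By (22), a minus sign gives $\varphi_{k-1}$. A plus sign gives
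$$\rho(\varphi_0+\dots+\varphi_{k-2})=(1+\rho)\varphi_0-\rho\varphi_{k-1}.$$
Averaging with weights $\rho/2\tau$ and $1/2\tau$ yields (36).

By (36) and the Markov property, $\mathbb E_m|X_n-X_1|^\alpha=\mathbb E_m|X_{n-1}|^\alpha$. Therefore
$$\mathbb E_m|X_n|^\alpha=K_1+\dots+K_n=nK+O(1).$$
By Fatou's lemma, it suffices to prove that $\mathbb E_m|X|^\alpha=\infty$.

Equation (36) also gives $\mathbb E_m|\Pi_n|^\alpha=1$ for every $n$, while $\Pi_n\to0$ almost surely. Hence $\mathbb E_m\sup_n|\Pi_n|^\alpha=\infty$.

We pass from $\sup|\Pi_n|$ to $X$ by a stopping argument of Grincevičius type (see [18]). Start the chain at $y$. With probability $2^{-k}$ the first $k$ signs are $-,+,\dots,+$. On this event $Y_k=y$ and $\Pi_k=1$. All terms of $X_k$ are nonpositive; the first is $-\cos^2y$ and the last is $-\sin^2y$. So, on this event, $X$ is a copy of itself shifted by at least one.

It follows that $X$ avoids any given open interval of length one with probability at least $2^{-k-1}$. This holds for every starting point at which $X$ converges almost surely. Applying it at the first time that $|\Pi_n|>R$ gives
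$$\mathbb P_m(|X|\ge R/2)\ge2^{-k-1}\,\mathbb P_m\big(\sup_n|\Pi_n|>R\big).$$
Thus $\mathbb E_m|X|^\alpha=\infty$, and $K>0$.

### D. The Lyapunov exponent

Let $f$ be the function $\frac12\ln(\|Lx\|\,\|Lax\|)$ minus its mean under $\nu$. By (12),
$$\lambda(\beta)-\lambda(\beta_k)=\nu_\beta(f)+O(\epsilon).$$
To prove (9), it remains to show that $\Gamma(f)>0$.

The measure $b\nu$ is stationary for $\{L^{-1},aL^{-1}\}$. Since $bM_jb=M_{k-j}$, it gives mass $q_w/2\le\tau^{|w|}$ to $I_w$. As $|I_w|\ge C^{-|w|}$, it gives mass $O(t^c)$ to arcs of length $t$. Its logarithmic potential is therefore continuous. By (10) and stationarity, this potential solves the Poisson equation for $f$. Continuous solutions are unique up to a constant, by (11). Hence
$$\Theta(x)=\int\ln d(x,y)\,(b\nu)(dy)+\text{const}.$$

Let $d=d(x,y)$, with $x$ and $y$ independent of laws $\mu$ and $b\nu$. Add the two cases $\chi=\pm1$ of (33), and use $\sin(u+\epsilon)\sin(u-\epsilon)=\sin^2u-\sin^2\epsilon$. This gives
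$$\mathbb E\ln|1-t^2/d^2|=(2\Gamma(f)+o(1))\,t^\alpha\qquad(t\to0^+).\tag{37}$$

We now estimate $\mathbb E\,d^{-\theta}$ as $\theta\uparrow\alpha$. Points $y\notin I$ contribute a bounded amount, by (16). For $y\in I$, split according to the longest common prefix $w$ of the two addresses. By (10), that prefix contributes
$$\rho^{|w|}\iint d(x,y)^{-\theta}\|M_wx\|^\theta\|M_wy\|^\theta\,\mu(dx)\,(b\nu)(dy),$$
integrated over pairs in $I$ with different first letters. This is $\asymp\rho^{|w|}\|M_w\|^{2\theta}$. The upper bound follows from (16), and the lower bound from keeping $x,y$ away from $\partial I$. By (20), $\mathbb E\,d^{-\theta}\asymp1/(\alpha-\theta)$.

Fubini's theorem and a classical integral give, for $0<\theta<\alpha$,
$$\int_0^\infty\mathbb E\ln|1-t^2/d^2|\,\frac{dt}{t^{1+\theta}}=\frac\pi\theta\cot\Big(\frac{\pi\theta}2\Big)\,\mathbb E\,d^{-\theta}.$$
The expectation on the left is locally bounded and grows logarithmically at infinity. By (37), the left side is therefore $(2\Gamma(f)+o(1))/(\alpha-\theta)$. The right side is at least $c/(\alpha-\theta)$, because $\alpha<1$. So $\Gamma(f)>0$, which completes the proof of (D).

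### E. The slope acquired by a plateau

Finally we prove (8). Insert (29) and (30) into (34). Use $gS_\xi^hg^{-1}=S_{g\xi}^{\pm h\|g\xi\|^2}$ and the change of variables (27). The result is
$$\Gamma(f)=\sum_{n\ge1}\mathbb E\left[\varpi_n\,d(\xi_n,z_n)\int_{\mathbb T}[f(z)-f(z_n)]\,\frac{d(\xi_n,z)^{\alpha-1}}{d(z_n,z)^{1+\alpha}}\,dz\right].\tag{38}$$
Here $\xi_n=M_wJv$ and $z_n=M_wx$. The variables $v$, $x$ and $w$ are independent, with laws $m$, $\mu$ and $(p_w)_{|w|=n}$. For $v\in I_j$, the weight is
$$\varpi_n=2c_0\tau^{1-k}\big(\|M_wJv\|^2\,d(\xi_n,z_n)\big)^\alpha\,\mathbf 1\{w_n\ge j\}.$$

By (10), $0\le\varpi_n\le CD(x)$. Even with absolute values under the integral, the bracket in (38) is at most $C\,\mathrm{Lip}(f)\,D(x)\,d(\xi_n,z_n)^{1/2}$. By (11), its $L^2$ norm is at most $C\,\mathrm{Lip}(f)\,e^{-cn}$. This justifies the rearrangement.

Let $y$ be a Stern–Brocot point. We claim that
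$$\mathbb P\big(z_n\in B(y,t)\ \text{or}\ \xi_n\in B(y,t)\big)\le Cne^{-c/t}.\tag{39}$$
The point $z_n$ has law $\mu$, so (16) applies to it.

For $\xi_n$, note that $Jv=abv$ and that $M_jaM_i=\pm M_{i+j\bmod k}$, where $M_0=a$. So the address of $|\xi_n|$ consists of a prefix of $w$, at most one further letter, and the address of $bv$ with at most $n$ letters removed. If $\xi_n\in B(y,t)$, then $w$ or the address of $v$ contains an alternating run of length $c/t$, starting at one of $O(n+1/t)$ positions. The independence of the letters of $w$, together with (18), gives (39).

Apply the right side of (38) to $f_t$, whose Lipschitz constant is $O(1/t)$. By (39) and the Cauchy–Schwarz inequality, the event that $z_n$ or $\xi_n$ lies in $B(y,2t)$ contributes $O(t^{-1}e^{-c/t})$ in total. On its complement $f_t(z_n)=0$, and the kernel on the support of $f_t$ is comparable to its value at $y$. Divide by $t$. By dominated convergence, the limit is $\int\phi$ times
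$$\sum_{n\ge1}\mathbb E\left[\varpi_n\,\frac{d(\xi_n,z_n)\,d(\xi_n,y)^{\alpha-1}}{d(z_n,y)^{1+\alpha}}\right].$$
This sum is positive. It is finite by (11), (39) and Hölder's inequality. Passing to the even part of $f_t$ averages its values at $y$ and $-y$. Since $K>0$, Eq. (8) follows, and (C) is proved.

## V. Discussion

For $k=3,4$, the functional $\eta$ is a second solution of the invariance equation at $\beta_k$. Indeed, $\nu_\beta$ satisfies that equation up to $O(\Delta)$ on Lipschitz functions, and $\Delta\ll\Delta^\alpha$. Thus the functional equation studied in [2] at $\beta=1$ has Viswanath's measure as one solution, with an exponential tail. It also has a distributional solution of total mass zero, with a power-law tail. Detuning mixes in the second with amplitude $|\beta-1|^{\alpha_3}$.

Equation (8) takes $\beta\to\beta_k$ before $t\to0$. Equation (6) treats a joint limit, but only at the level of the exponent. For $k=3,4$ it is natural to expect $\nu_\beta(B(y,t))\sim2\eta_y\,t\,\Delta^\alpha$ in the range covered by (B). We have not proved this; our method would require an error term in (19). We also have no closed form for the amplitudes $A_3$ and $A_4$.

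For $k\ge5$, the exponent $\alpha_k$ still controls the mass in the plateaux, although $\lambda$ is differentiable. One may ask whether $\lambda(\beta)$ then equals a Taylor polynomial plus a nonzero multiple of $|\beta-\beta_k|^{\alpha_k}$, up to smaller terms.
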